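# A Short Proof of Efficiency for Balanced Neural Networks Weighting in General Treatment Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighting estimators of treatment effects inherit the bias of their estimated weights. Wu, Wang, Huang and Zhang (2025) remove this bias by calibration, and show that their balanced neural networks weighting (BNNW) estimator is asymptotically linear, normal and semiparametrically efficient. The analysis is delicate because the score may be discontinuous and each weight depends on an entire fold of the sample. We give a short proof of their theorem. The weights are bounded and do not use the outcomes of their own fold, so a contraction inequality, which follows from convexity, removes them from the empirical process. What remains is one algebraic identity at the true parameter and the classical theory of the unweighted score. The proof covers all the treatments, losses and nuisance rates of the original theorem, under fewer assumptions.

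*Keywords:* calibration; contraction principle; covariate balancing; rate double robustness; semiparametric efficiency.

## 1 Introduction

Under unconfoundedness (Rosenbaum and Rubin, 1983), causal effects can be estimated by reweighting an observational sample. Efficient weighting estimators are known for average and quantile effects of a binary treatment (Hirano et al., 2003; Firpo, 2007). Ai et al. (2021) extend them to general losses and to discrete, continuous and mixed treatments. These estimators rely on sieves, which become unreliable when there are many covariates.

Debiased machine learning allows flexible nuisance estimators by combining an orthogonal score with cross-fitting (Chernozhukov et al., 2018). Kallus et al. (2024) handle nuisances that depend on the target by fitting them at a preliminary estimate. The BNNW estimator of Wu et al. (2025) brings this localization to general treatment models, and debiases by calibrating the weights. Zhang et al. (2026) study different, higher-order estimators for such models.

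For means, balancing estimators have a short analysis that splits the error into imbalance, noise and sampling variation (Athey et al., 2018; Ben-Michael et al., 2021). The closest such result is that of Jin and Zubizarreta (2025), who balance features learned on a separate fold to estimate a counterfactual mean under a binary treatment. Martinet (2020) uses a similar split to bound the risk under general treatments.

In short, the simple arguments concern a linear statistic, whereas BNNW solves a possibly discontinuous equation that must be controlled uniformly in the parameter. The general theory for such equations is heavier. Kallus et al. (2024) assume an entropy bound at every possible value of the nuisance, more than two moments for the envelope, and an $o(1/\log N)$ rate. Wu et al. assume similar moment and logarithmic conditions, together with two entropy bounds.

This paper proves Theorem 1 of Wu et al. by reducing it to the linear case. Conditionally on treatments and covariates, the weights are bounded constants multiplying independent centered processes, and convexity allows us to replace them all by their upper bound. As a result we need no entropy calculation for an estimated class, no asymptotic expansion of the Lagrange multiplier and no preliminary rate for the final estimator.

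The tools are classical. The convexity argument is the contraction principle of Kahane and Hoffmann-Jørgensen (see Hoffmann-Jørgensen, 1974; Ledoux and Talagrand, 1991, Section 4.2). We bound the multiplier in the manner of Owen (1990) and Newey and Smith (2004), project a U-statistic as in Hoeffding (1948), and solve the linearized equation as in Pakes and Pollard (1989). The contribution is their combination into a short proof.

The argument also makes several original hypotheses unnecessary, as Section 4 records. The proof of Wu et al. is in a supplement that was not available to us, so our comparison rests on their stated hypotheses. We know of no other proof of the theorem, and we use none of their results.

Section 2 describes the model, Section 3 the estimator and Section 4 the theorem. The Appendix contains the complete proof.

**Notation.** The symbol $\|\cdot\|$ is the Euclidean or operator norm. We write $Pf$ for the expectation over one new observation, with fitted functions held fixed, and $\|f\|_{P,q}$ for the corresponding $L_q$ norm. "W.p.a.1" means with probability approaching one. Functions are jointly Borel in data and parameter, so the suprema below are measurable after completion. The law $P$, the dimensions and the number of folds are fixed.

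## 2 Settings and Objective

We observe $N$ independent copies of $O=(Y,T,X)\sim P$. Here $T$ is a treatment of any type, $X$ is a covariate vector and $Y=Y^*(T)$ is the realized potential outcome. Put $Z=(T,X)$. For a loss $L$ and a dose-response model $g$, the target $\beta^*\in\Theta\subset\mathbb R^p$ minimizes $\int\mathbb E\,L(Y^*(t),g(t;\beta))\,dF_T(t)$.

**Assumption 1.** $Y^*(t)\perp T\mid X$ for every $t$.

Let $Q=F_T\otimes F_X$. The stabilized weighting function $\pi_0$ is the density of $Q$ with respect to the law of $Z$, so
$$P[\pi_0f]=Qf\quad\text{for every $Q$-integrable } f(Z).\tag{2.1}$$
Under Assumption 1, $\beta^*$ minimizes the weighted risk $P[\pi_0L(Y,g(T;\beta))]$.

### 2.1 Problem

Let $L'$ be the derivative of $L$ in its second argument, which need exist only almost everywhere. Define
$$h_\beta=L'(Y,g(T;\beta))\,\partial_\beta g(T;\beta),\qquad \mu_\beta=\mathbb E[h_\beta\mid Z],\qquad \varepsilon_\beta=h_\beta-\mu_\beta,\qquad m(\beta)=P[\pi_0h_\beta].$$
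A subscript $*$ means evaluation at $\beta^*$, and $\dot\mu_\beta=\partial\mu_\beta/\partial\beta^\top$. As in Wu et al., $\pi_0h_\beta$ is the score of the weighted risk. Thus $m(\beta^*)=0$, and $\Sigma_0=\partial m(\beta^*)/\partial\beta^\top$ is the symmetric Hessian of that risk.

The problem is to show that BNNW has influence function $-\Sigma_0^{-1}\psi$, where
$$\psi=\pi_0\varepsilon_*+\mathbb E[\pi_0\mu_*\mid T]+\mathbb E[\pi_0\mu_*\mid X].\tag{2.2}$$
Ai et al. (2021) identified this as the efficient influence function for losses of the form $\mathcal L(y-z)$. We verify its efficiency directly for general losses.

## 3 Estimation Method

Calibration uses a strictly convex, twice continuously differentiable discrepancy $D$ with $D'(1)=0<D''(1)$. Its dual $\rho(v)=\min_w\{D(w)+vw\}$ is strictly concave on an open interval containing $0$, with $\rho'(v)=(D')^{-1}(-v)$. In particular,
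$$\rho'(0)=1,\qquad \gamma:=-\rho''(0)=1/D''(1)>0.\tag{3.1}$$

Split the sample into $K$ folds of size $n=N/K$. Fix fold $k$, label its observations $O_1,\dots,O_n$, and call the other observations the training data. Write
$$P_nf=\frac1n\sum_{i}f(O_i),\qquad \|f\|_n^2=P_n\|f\|^2,\qquad U_nf=\frac1{n(n-1)}\sum_{j\ne l}f(T_j,X_l).$$
We also apply $P_n$ and $\|\cdot\|_n$ to arrays indexed by $i$.

**Algorithm 1** (BNNW; Wu et al., 2025). For each fold $k$:

1. From the training data, compute an estimate $\hat\pi\ge0$ of $\pi_0$, a preliminary estimate $\tilde\beta\in\Theta$, and estimates $\hat\mu$ and $\hat J$ of $\mu_{\tilde\beta}$ and $\dot\mu_{\tilde\beta}$. Collect the entries of $\hat\mu$ and $\hat J$ in a vector $\xi$, deleting linearly redundant ones.
2. With $u=\hat\pi\xi$ and $u_i=u(Z_i)$, let $\hat\lambda$ maximize $G(\lambda)=P_n\rho(\lambda^\top u)-\lambda^\top U_n\xi$. Set $W_i=\hat\pi(Z_i)\,\rho'(\hat\lambda^\top u_i)$.
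3. Compute $\hat\beta_k\in\Theta$ by minimizing $P_n[W\,L(Y,g(T;\beta))]$, whose score is $S_n(\beta)=P_n[Wh_\beta]$.

The estimator is $\hat\beta_{\rm BNNW}=K^{-1}\sum_k\hat\beta_k$.

Wu et al. fit $\hat\pi$ by a neural network. The fitting method matters below only through the assumptions.

## 4 Large Sample Properties

**Assumption 2** (Score).

(a) $\Theta$ is compact, $\beta^*$ is an interior point and $\Sigma_0$ is nonsingular. For every $\delta>0$, $\inf_{\beta\in\Theta:\|\beta-\beta^*\|>\delta}\|m(\beta)\|>0$.

(b) $H=\sup_{\beta\in\Theta}\|h_\beta\|$ belongs to $L_2(P)$. Each coordinate class $\mathcal H_j=\{h_{\beta,j}:\beta\in\Theta\}$, with envelope $H_j=\sup_\beta|h_{\beta,j}|$, has covering numbers
$$\sup_{Q'}\mathcal N\big(\epsilon\|H_j\|_{Q',2},\mathcal H_j,\|\cdot\|_{Q',2}\big)\le(C/\epsilon)^{\nu},\qquad 0<\epsilon\le1,\tag{4.1}$$
for constants $C,\nu$, where $Q'$ ranges over finitely discrete probability measures.

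(c) $\|h_\beta-h_*\|_{P,2}\to0$ as $\beta\to\beta^*$.

(d) $\mu_\beta$ is twice continuously differentiable in $\beta$, $\|\dot\mu_*\|_{P,2}<\infty$, and $\big\|\sup_{\beta\in\Theta}\|\partial^2_\beta\mu_{\beta,j}\|\big\|_{P,2}\le c^*$ for each $j$.

The remaining assumptions apply to each fold, with constants $M,\kappa>0$.

**Assumption 3** (Approximate root). $\|S_n(\hat\beta_k)\|=\inf_{\beta\in\Theta}\|S_n(\beta)\|+o_P(N^{-1/2})$.

**Assumption 4** (Rates). For some $\tau_N\to0$ and $\zeta_\pi,\zeta_\mu,\zeta_u,\zeta_\beta\ge0$, w.p.a.1,
$$\begin{aligned}
\|\hat\pi-\pi_0\|_{P,2}&\le\tau_NN^{-\zeta_\pi},& \|\hat\mu-\mu_{\tilde\beta}\|_{P,2}&\le\tau_NN^{-\zeta_\mu},\\
\|\hat J-\dot\mu_{\tilde\beta}\|_{P,2}&\le MN^{-\zeta_u},& \|\tilde\beta-\beta^*\|&\le MN^{-\zeta_\beta}.
\end{aligned}$$
Moreover, $\zeta_\pi+\zeta_\mu\ge\frac12$ and $\zeta_\pi+\zeta_u+\zeta_\beta\ge\frac12$, and one of the following holds:

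(i) $c^*>0$, $\zeta_\beta>0$ and $\zeta_\pi+2\zeta_\beta\ge\frac12$;

(ii) $c^*=0$ and $\zeta_u+\zeta_\beta>0$.

**Assumption 5** (Bounds). Let $r=\max(4,1/\zeta_\pi)\in[4,\infty]$. We have $\pi_0\le M$ and, w.p.a.1,
$$\hat\pi\le M,\qquad \|\xi\|_{P,r}\le M,\qquad P[uu^\top]\succeq2\kappa I.$$

Write W1, W2, … for the assumptions of Wu et al. Their theorem assumes W1 and W3–W10. These imply ours after adjusting constants, as the table shows. We do not use W4 or the second entropy bound W7.

| Assumption here | Follows from | Requirement removed |
|---|---|---|
| 1, 2(a), 2(b) | W1, W3, W5 | |
| 2(c) | W8 | Hölder modulus of continuity |
| 2(d) | W9(a), W10(d) | more than four moments of $H$ |
| 3 | W6 | |
| 4 | W9(b), (c) | $\tau_N=o(1/\log N)$ |
| 5 | W10(a)–(c) | |

*Remark 1.* Two points of the original statement need interpretation.

First, W6 is printed with $\tilde\beta$ in place of $\hat\beta_k$. This is a misprint: the accompanying discussion and the bootstrap counterpart W11 both concern the final estimator.

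Second, $c^*=0$ is understood to mean that $\mu_\beta$ is affine on $\Theta$, as in the authors' treatment of average effects. This is automatic for convex $\Theta$, and it matters only when $c^*=\zeta_\beta=0$.

**Theorem 1** (Wu et al., 2025, Theorem 1, under weaker assumptions). *Under Assumptions 1–5,*
$$\hat\beta_{\rm BNNW}-\beta^*=-\frac1N\sum_{i=1}^N\Sigma_0^{-1}\psi(O_i)+o_P(N^{-1/2}),$$
*where the sum runs over the whole sample. Hence*
$$\sqrt N(\hat\beta_{\rm BNNW}-\beta^*)\overset d\to N(0,V_{\rm eff}),\qquad V_{\rm eff}=\Sigma_0^{-1}P[\psi\psi^\top]\Sigma_0^{-1}.$$
*The matrix $V_{\rm eff}$ is the semiparametric efficiency bound.*

The bound refers to the usual model, in which the law of $O$ is unrestricted and the target is identified at each law by its score equation.

The proof uses four properties of the weights. They ignore the outcomes of their fold, they are bounded, they balance $\xi$, and they approximate $\pi_0$ at the rate of $\hat\pi$, up to $n^{-1/2}$. Balance and the product rates are needed only at the single point $\beta^*$.

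## Appendix: Proofs

Fix a fold. Let $\mathcal G$ be the $\sigma$-field generated by the training data and $Z_1,\dots,Z_n$. Put
$$\delta_n=\tau_NN^{-\zeta_\pi}+n^{-1/2},\qquad \Delta_nf=U_nf-P_n[\pi_0f].$$

From empirical process theory we take only the following textbook facts about a fixed class. Let $\mathcal H$ be a measurable class that satisfies (4.1) and has a square-integrable envelope. For every fixed bounded function $\phi$ and every $t_n\to0$,
$$\sup_{f\in\mathcal H}|(P_n-P)(\phi f)|=o_P(1),\tag{A.1}$$
$$\mathbb E\sup\big\{|(P_n-P)(f-f')|:f,f'\in\mathcal H,\ \|f-f'\|_{P,2}\le t_n\big\}=o(n^{-1/2}).\tag{A.2}$$
In van der Vaart and Wellner (1996), the first is Theorem 2.4.3 applied to $\phi\mathcal H$, and the second is Theorem 2.5.2 with Corollary 2.3.12. We apply them only to the classes $\mathcal H_j$, which involve nothing estimated.

### A.1 Three Lemmas

**Lemma 1** (Removing the weights). *Let $c_1,\dots,c_n\in[0,1]$ be $\mathcal G$-measurable. For a non-random family $\{f_\beta\}$ of functions of $O$ with an integrable envelope,*
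$$\mathbb E\sup_\beta\big\|P_n\big[c\,(f_\beta-\mathbb E[f_\beta\mid Z])\big]\big\|\le2\,\mathbb E\sup_\beta\|(P_n-P)f_\beta\|.$$

*Proof.* Given $\mathcal G$, the processes $\eta_i(\beta)=f_\beta(O_i)-\mathbb E[f_\beta(O_i)\mid Z_i]$ are independent and centered. The function
$$\Phi(x)=\mathbb E\Big[\sup_\beta\Big\|\frac1n\sum_ix_i\eta_i(\beta)\Big\|\;\Big|\;\mathcal G\Big]$$
is convex on $[0,1]^n$, so it is largest at a vertex $\mathbf 1_I$, with $I\subset\{1,\dots,n\}$. The sum $\sum_{i\in I}\eta_i$ is the conditional expectation of $\sum_{i\le n}\eta_i$ given $\mathcal G$ and $(Y_i)_{i\in I}$. Jensen's inequality therefore gives $\Phi(c)\le\Phi(\mathbf 1_I)\le\Phi(1,\dots,1)$. Finally,
$$\frac1n\sum_i\eta_i(\beta)=(P_n-P)f_\beta-\mathbb E[(P_n-P)f_\beta\mid\mathcal G],$$
and the triangle and Jensen inequalities finish the proof. ∎

**Lemma 2** (Projection). *For $f(Z)\in L_2(P)$, let $\mathcal Af=\mathbb E[\pi_0f\mid T]+\mathbb E[\pi_0f\mid X]-Qf-\pi_0f$. With $C_M$ depending only on $M$,*
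$$\mathbb E\|\Delta_nf-P_n\mathcal Af\|^2\le\frac{2M\|f\|_{P,2}^2}{n(n-1)},\qquad \mathbb E\|\Delta_nf\|^2\le\frac{C_M\|f\|_{P,2}^2}{n}.$$

*Proof.* By (2.1), the two conditional expectations equal $f_1(T)=\int f(T,x)\,dF_X(x)$ and $f_2(X)=\int f(t,X)\,dF_T(t)$. Hence $\Delta_nf-P_n\mathcal Af=U_nf^\circ$, where $f^\circ=f-f_1-f_2+Qf$. This kernel is the projection of $f$ in $L_2(Q)$ onto the functions that integrate to zero in each argument. In particular, $Q\|f^\circ\|^2\le Q\|f\|^2\le M\|f\|_{P,2}^2$.

If $\{j,l\}\ne\{j',l'\}$, integrating out an unshared observation shows that $f^\circ(T_j,X_l)$ and $f^\circ(T_{j'},X_{l'})$ are orthogonal. At most $2n(n-1)$ products remain, which gives the first bound. The second follows because $P\mathcal Af=0$ and $\|\mathcal Af\|_{P,2}\le4M\|f\|_{P,2}$. ∎

Suppose that $f$ is determined by the training data and $\|f\|_{P,2}\le t_n$ w.p.a.1. Markov's inequality, applied conditionally on the training data, gives
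$$\|f\|_n=O_P(t_n),\qquad \Delta_nf=O_P(t_nn^{-1/2}).\tag{A.3}$$

**Lemma 3** (Calibration). *On a $\mathcal G$-measurable event of probability tending to one, $G$ has a unique maximizer, $P_n[W\xi]=U_n\xi$, and $0\le W_i\le2M$ for all $i$. Moreover, $\|W-\pi_0\|_n=O_P(\delta_n)$.*

*Proof.* By Cauchy–Schwarz and (A.3), the initial imbalance satisfies
$$b:=\nabla G(0)=P_n[(\hat\pi-\pi_0)\xi]-\Delta_n\xi=O_P(\delta_n).$$
The $L_r$ bound gives $\max_i\|u_i\|=O_P(n^{1/r})$. Since $1/r\le\min(\zeta_\pi,1/4)$, we have $n^{1/r}\delta_n\to0$. Since $r\ge4$, the conditional Chebyshev inequality gives $(P_n-P)[uu^\top]=o_P(1)$.

By (3.1), there is $v_0\in(0,1/(2\gamma)]$ such that
$$\gamma/2\le\{1-\rho'(v)\}/v\le2\gamma\qquad\text{for }0<|v|\le v_0.$$
Put $R=4\|b\|/(\gamma\kappa)$. W.p.a.1 we have $\hat\pi\le M$, $P_n[uu^\top]\succeq\kappa I$ and $R\max_i\|u_i\|\le v_0$. On this event, every $\lambda$ with $\|\lambda\|=R$ satisfies
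$$\lambda^\top\nabla G(\lambda)=P_n\big[\{\rho'(\lambda^\top u)-1\}\lambda^\top u\big]+\lambda^\top b\le-\tfrac12\gamma\kappa R^2+R\|b\|=-R\|b\|.$$
If $b\neq0$, the maximum of $G$ over the ball of radius $R$ is therefore attained at an interior critical point $\hat\lambda$. If $b=0$, take $\hat\lambda=0$. As $P_n[uu^\top]$ is nonsingular, $G$ is strictly concave and $\hat\lambda$ is its unique maximizer.

The equation $\nabla G(\hat\lambda)=0$ reads $P_n[W\xi]=U_n\xi$. Also, $|\rho'(\hat\lambda^\top u_i)-1|\le2\gamma R\|u_i\|\le1$. Thus $0\le W_i\le2M$ and
$$\|W-\pi_0\|_n\le2\gamma MR\|u\|_n+\|\hat\pi-\pi_0\|_n=O_P(\delta_n).\qquad∎$$

### A.2 Proof of Theorem 1

Set $W=0$ off the event of Lemma 3, which affects no statement in probability. Let $a=W-\pi_0$. Then $a$ is $\mathcal G$-measurable, $|a_i|\le2M$ and $\|a\|_n=O_P(\delta_n)$.

By Assumption 2(d) and Taylor's theorem, there is a function $\Lambda(Z)$ with $\|\Lambda\|_{P,2}\le\sqrt p\,c^*$ such that
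$$\|\mu_{\beta'}-\mu_\beta-\dot\mu_\beta(\beta'-\beta)\|\le\Lambda\|\beta'-\beta\|^2\tag{A.4}$$
for $\beta,\beta'$ in a fixed ball around $\beta^*$, and on all of $\Theta$ if $c^*=0$. In particular, $\Sigma_0=P[\pi_0\dot\mu_*]$.

**Step 1: The score at $\beta^*$.** Consider $f=\hat\mu+\hat J(\beta^*-\tilde\beta)$, the Taylor approximation that motivates the choice of $\xi$ in Wu et al. Let $e=\mu_*-f$. By (A.4) and Assumption 4, w.p.a.1,
$$\|e\|_{P,2}\le\bar e_N:=\tau_NN^{-\zeta_\mu}+M^2N^{-\zeta_u-\zeta_\beta}+\sqrt p\,c^*M^2N^{-2\zeta_\beta}.$$
In both cases of Assumption 4, $\bar e_N\to0$ and $\delta_n\bar e_N=o(n^{-1/2})$.

The coordinates of $f$ are linear combinations of those of $\xi$, so balance gives $P_n[af]=\Delta_nf$. Writing $h_*=f+e+\varepsilon_*$, we obtain, w.p.a.1, the identity
$$S_n(\beta^*)=\big(P_n[\pi_0h_*]+\Delta_n\mu_*\big)+P_n[ae]-\Delta_ne+P_n[a\varepsilon_*].$$

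Since $Q\mu_*=m(\beta^*)=0$, we have $\psi=\pi_0h_*+\mathcal A\mu_*$. By Lemma 2, the bracket equals $P_n\psi+O_P(n^{-1})$. By Cauchy–Schwarz and (A.3), the next two terms are $O_P(\delta_n\bar e_N)$ and $O_P(n^{-1/2}\bar e_N)$.

The last term averages variables that are independent and centered given $\mathcal G$. With the integrable function $\sigma^2=\mathbb E[\|\varepsilon_*\|^2\mid Z]$,
$$n\,\mathbb E\big[\|P_n[a\varepsilon_*]\|^2\mid\mathcal G\big]=P_n[a^2\sigma^2]\le\delta_n^{-1}\|a\|_n^2+4M^2P_n\big[\sigma^21\{\sigma^2>\delta_n^{-1}\}\big]=o_P(1),$$
because the first summand is $O_P(\delta_n)$ and the second has mean tending to zero. Therefore
$$S_n(\beta^*)=P_n\psi+o_P(n^{-1/2}).\tag{A.5}$$

**Step 2: The score near $\beta^*$.** Let $t_n\to0$. For $\|\beta-\beta^*\|\le t_n$, write
$$S_n(\beta)-S_n(\beta^*)=P_n[W(\varepsilon_\beta-\varepsilon_*)]+P_n[W(\mu_\beta-\mu_*)].$$
Apply Lemma 1 with $c=W/(2M)$ and $f_\beta=h_\beta-h_*$. Together with (A.2) and Assumption 2(c), it gives
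$$\mathbb E\sup_{\|\beta-\beta^*\|\le t_n}\|P_n[W(\varepsilon_\beta-\varepsilon_*)]\|\le4M\,\mathbb E\sup_{\|\beta-\beta^*\|\le t_n}\|(P_n-P)(h_\beta-h_*)\|=o(n^{-1/2}).$$
By (A.4), the second term differs from $P_n[W\dot\mu_*](\beta-\beta^*)$ by at most $2M(P_n\Lambda)\|\beta-\beta^*\|^2$. The law of large numbers and Cauchy–Schwarz give
$$P_n[W\dot\mu_*]=P_n[\pi_0\dot\mu_*]+P_n[a\dot\mu_*]=\Sigma_0+o_P(1).$$
Any random sequence $\beta_n=\beta^*+o_P(1)$ lies within $t_n$ of $\beta^*$ w.p.a.1 for some $t_n\to0$. With (A.5), every such sequence therefore satisfies
$$S_n(\beta_n)=P_n\psi+\Sigma_0(\beta_n-\beta^*)+o_P\big(n^{-1/2}+\|\beta_n-\beta^*\|\big).\tag{A.6}$$

**Step 3: Solving the equation.** Let $\beta^\circ=\beta^*-\Sigma_0^{-1}P_n\psi$. As $\psi$ is centered and square integrable, $\beta^\circ-\beta^*=O_P(n^{-1/2})$, and $\beta^\circ\in\Theta$ w.p.a.1. By (A.6), $S_n(\beta^\circ)=o_P(n^{-1/2})$. Assumption 3 then gives $S_n(\hat\beta_k)=o_P(n^{-1/2})$. By (A.1),
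$$\sup_{\beta\in\Theta}\|S_n(\beta)-m(\beta)\|\le\|a\|_n\|H\|_n+\sup_{\beta\in\Theta}\|(P_n-P)(\pi_0h_\beta)\|=o_P(1).\tag{A.7}$$
Thus $m(\hat\beta_k)=o_P(1)$, and $\hat\beta_k$ is consistent by Assumption 2(a). Applying (A.6) at $\hat\beta_k$ yields
$$\Sigma_0(\hat\beta_k-\beta^\circ)=o_P\big(n^{-1/2}+\|\hat\beta_k-\beta^\circ\|\big).$$
Since $\Sigma_0$ is nonsingular, $\hat\beta_k=\beta^\circ+o_P(n^{-1/2})$. Averaging over the $K$ folds gives the linear expansion, and the central limit theorem gives the normal limit.

**Step 4: The efficiency bound.** For bounded $s$ with $Ps=0$, the path $dP_\theta=(1+\theta s)\,dP$ has score $s$ at $\theta=0$. It is compatible with Assumption 1: take $Y^*(t)$ to be the $P_\theta$-quantile of $Y$ given $Z=(t,X)$ at an independent uniform level.

Write $s_V=\mathbb E[s\mid V]$. Under $P_\theta$, the stabilized weighting function is $\pi_0(1+\theta s_T)(1+\theta s_X)/(1+\theta s_Z)$. Hence the population score is
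$$m_\theta(\beta)=m(\beta)+\theta\,P[\pi_0h_\beta(s-s_Z+s_T+s_X)]+O(\theta^2),$$
uniformly on $\Theta$. The coefficient of $\theta$ is bounded on $\Theta$, and continuous at $\beta^*$ by Assumption 2(c). At $\beta^*$ it equals $P[\psi s]$, by iterated expectations and (2.2). So $\sup_\Theta\|m_\theta-m\|\to0$, and whenever $\beta_\theta\to\beta^*$,
$$m_\theta(\beta_\theta)=\theta P[\psi s]+\Sigma_0(\beta_\theta-\beta^*)+o\big(|\theta|+\|\beta_\theta-\beta^*\|\big).$$

These are deterministic versions of (A.7) and (A.6), with $|\theta|$ in place of $n^{-1/2}$. By the argument of Step 3, points $\beta_\theta$ with $m_\theta(\beta_\theta)=o(\theta)$ exist, and all of them satisfy
$$\beta_\theta=\beta^*+\theta\,P[-\Sigma_0^{-1}\psi\,s]+o(\theta).$$
The target is therefore pathwise differentiable with gradient $-\Sigma_0^{-1}\psi$.

The bounded centered scores form a linear space that is dense among the centered functions in $L_2(P)$. Hence this gradient is the efficient influence function. By the convolution theorem (van der Vaart, 1998, Theorem 25.20 and Lemma 25.23), its covariance $V_{\rm eff}$ is a lower bound for the asymptotic covariance of every regular estimator, and an estimator with this influence function is regular and attains the bound. ∎
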